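\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\Tinv}{T_{\mathrm{inv}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Bilateral finite-time stabilization of linear hyperbolic systems with delayed or no communication between the two ends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-dimensional linear strictly hyperbolic systems of any size, with nonvanishing $C^1$ velocities and continuous couplings. A station at each end measures the outgoing waves and sets the incoming ones. The stations exchange data with a delay $d\in[0,\infty]$. Let $T_+$ and $T_-$ be the longest crossing times in the two directions. We construct linear time-invariant controllers of finite memory that bring the state to zero in time $2\max\{T_+,T_-\}+\min\{d,T_+,T_-\}$. This includes $d=\infty$, when the stations do not communicate at all. For $2\times2$ systems with Baire-generic couplings, no controller of finite gain is faster, even if it is nonlinear and time-varying. For larger systems with generic couplings we also determine the infimum of the settling times, and we approach it with linear time-varying controllers.
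\end{abstract}

\section{Introduction}\label{sec1}

Finite-time control of one-dimensional hyperbolic systems rests largely on two methods. The method of characteristics gives controllability and observability in explicit times \cite{Russell,Li}. Backstepping gives feedback laws and observers that converge in such times \cite{survey}. These systems describe pipelines, canals, transmission lines and roads \cite{BC}, whose two ends may lie far apart.

In unilateral control, all actuators are at one end. Let $T_+$ and $T_-$ be the crossing times of the slowest rightward and leftward waves. Finite-time state feedback was obtained for $2\times2$ systems in \cite{CVKB} and for larger systems in \cite{HDVK}. The settling time $T_++T_-$ was reached for general systems in \cite{AD16,CHO}. The dependence of the minimal control time on the couplings is studied in \cite{CN} and reviewed in \cite{HO}. When only boundary measurements are available, an observer is added \cite{VKC}, and the guaranteed time becomes $2(T_++T_-)$.

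In bilateral control, both ends are actuated. Vazquez and Krstic \cite{VK} treated $2\times2$ systems with equal constant speeds. Auriol and Di Meglio \cite{AD18} constructed a state feedback and an observer, each converging in time $\max\{T_+,T_-\}$, for general systems with constant speeds. Together these give an output feedback that settles in time $2\max\{T_+,T_-\}$. Strecker and Aamo \cite{SA} treated semilinear $2\times2$ systems. Our starting point is the paper of Sun, Li and Xu \cite{SLX}. They propose bilateral state feedback for $2\times2$ systems with spatially varying velocities, name faster convergence as a main advantage of the second actuator, and leave output feedback and larger systems for future work.

In all these bilateral designs, each actuator has immediate access to information from the far end. It is therefore unclear how much of the gain in speed comes from the second actuator and how much from the communication. We answer this question. Let $d\in[0,\infty]$ be the delay of the link between the ends, and let $\tau_\pm$ be the crossing times of the fastest waves. Set
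\begin{align}
\Tinv(d)&=2\max\{T_+,T_-\}+\min\{d,T_+,T_-\},\label{Tinv}\\
\Topt(d)&=\max\bigl\{2T_++\min\{d,\tau_-\},\ 2T_-+\min\{d,\tau_+\}\bigr\}.\label{Topt}
\end{align}
For strictly hyperbolic systems with spatially varying coefficients (Assumption \ref{ass}), we prove the following.
\begin{enumerate}
\item For every coupling, a linear time-invariant output feedback of finite memory settles in time $\Tinv(d)$ (Theorems \ref{th1} and \ref{th2}).
\item For every coupling and every $T>\Topt(d)$, a linear time-varying output feedback settles in time $T$ (Theorem \ref{th3}).
\item For a residual set of continuous couplings, no output feedback of finite gain settles in a time less than $\Topt(d)$ (Theorem \ref{th4}).
\end{enumerate}
The times \eqref{Tinv} and \eqref{Topt} agree for all $2\times2$ systems, and for systems of any size when $d\le\min\{\tau_+,\tau_-\}$. Take, for instance, a generic $2\times2$ system with $T_+=T_-=L$. The best output-feedback time is $2L$ with an instantaneous link and $3L$ with no link, against the $4L$ guaranteed by the unilateral design. A link that is no faster than the waves gains nothing.

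Several ideas used here have earlier sources. Decentralized stabilization in finite dimension goes back to \cite{WD,CM}. Sending messages through the plant, as we do in Theorem \ref{th3}, is an idea found in \cite{Wit,KHY,AM}. Distributed design is known to be convex when communication is at least as fast as propagation \cite{BV,RCL}. We exchange the roles of space and time as in \cite{Li}, and we parametrize solutions over a convolution ring as in the flatness approach \cite{WM}. The main new step concerns the case without a link, where this convexity is not available. We reduce the design to a quadratic equation for measures of prescribed support and solve it for couplings of any size (Lemma \ref{lem-lift}). The lower bound uses a gauge symmetry that reduces a generic coupling to one with only two off-diagonal entries.

Section \ref{sec2} states the problem. Section \ref{sec3} constructs the controllers, and Section \ref{sec4} proves the lower bound. Section \ref{sec5} gives two examples, and Section \ref{sec6} concludes.

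\section{System Description and Control Objective}\label{sec2}

Let $n,m\ge1$, $N=n+m$, and $w=(u,v)\in\R^n\times\R^m$. For $x\in[-1,1]$ and $t>0$, consider
\begin{equation}\label{sys}
\begin{cases}
w_t(x,t)+\Lambda(x)w_x(x,t)=M(x)w(x,t),\\
u(-1,t)=U_1(t),\qquad v(1,t)=U_2(t),\\
w(\cdot,0)=w_0\in L^2(-1,1)^N,
\end{cases}
\end{equation}
with the outputs
\[
Y_1(t)=v(-1,t),\qquad Y_2(t)=u(1,t).
\]
Station $i$ measures $Y_i$ and applies $U_i$.

\begin{assumption}\label{ass}
The coupling $M$ belongs to $C([-1,1];\R^{N\times N})$. The matrix $\Lambda=\diag(\Lambda_1,\dots,\Lambda_N)=\diag(\lambda_1,\dots,\lambda_n,-\mu_1,\dots,-\mu_m)$ is of class $C^1$, and on $[-1,1]$
\[
0<\lambda_1<\dots<\lambda_n,\qquad 0<\mu_1<\dots<\mu_m.
\]
\end{assumption}

For inputs in $L^2(0,T)$, system \eqref{sys} has a unique solution along the characteristics. It lies in $C([0,T];L^2(-1,1))\cap C([-1,1];L^2(0,T))$ and depends continuously on the data; see \cite[Section 1]{HO} and the references there. Define
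\[
\phi_+(x)=\int_{-1}^x\frac{\dd y}{\lambda_1},\quad
\phi_-(x)=\int_{-1}^x\frac{\dd y}{\mu_1},\quad
T_\pm=\phi_\pm(1),\quad
\tau_+=\int_{-1}^1\frac{\dd y}{\lambda_n},\quad
\tau_-=\int_{-1}^1\frac{\dd y}{\mu_m},
\]
and $T_{\max}=\max\{T_+,T_-\}$. The reflection $x\mapsto-x$ exchanges $u$ with $v$, the two stations, and the signs $\pm$. We write $\|f\|_t$ for the norm in $L^2(0,t)$, with $\|f\|_t=0$ if $t\le0$.

\begin{definition}\label{def1}
Let $d\in[0,\infty]$. A \emph{$d$-controller} is a map $Y=(Y_1,Y_2)\mapsto U=(U_1,U_2)$ between locally square integrable functions on $[0,\infty)$ with the following properties, for $\{i,j\}=\{1,2\}$.
\begin{itemize}
\item[(a)] The restriction of $U_i$ to $(0,t)$ depends only on $Y_i|_{(0,t)}$ and $Y_j|_{(0,t-d)}$.
\item[(b)] (Finite gain.) For every $T$ there is $C_T$ such that $\|U_i\|_t\le C_T(\|Y_i\|_t+\|Y_j\|_{t-d})$ for all $t\le T$.
\end{itemize}
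It \emph{settles in time $T$} if, for every $w_0$, the closed loop has a unique solution and $w(\cdot,t)=0$ for all $t\ge T$.
\end{definition}

Such a controller may be nonlinear and time-varying. The following subclass consists of linear delay equations.

\begin{definition}\label{def2}
A \emph{time-invariant $d$-controller of finite memory} is a system
\begin{equation}\label{lti}
Z=\mathsf A*Z+\mathsf B*Y,\qquad U=\mathsf C*Z\qquad(t>0),
\end{equation}
where $Z=(Z_1,Z_2)$ and the vector $Z_i$ is computed at station $i$. The entries of $\mathsf A,\mathsf B,\mathsf C$ are compactly supported measures on $[0,\infty)$, and $\mathsf A$ has no atom at $0$. The blocks that connect different stations are supported in $[d,\infty)$, and vanish if $d=\infty$.

The \emph{initial memory} consists of the values of $Z$ and $Y$ for $t<0$, which are $L^2$ functions of bounded support. Settling times refer to zero initial memory. The closed loop is \emph{internally finite-time stable} if there is a time after which $w$ and $Z$ vanish, for every $w_0$ and every initial memory.
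\end{definition}

\begin{remark}
Boundary reflections, as in $u(-1,t)=W_1v(-1,t)+U_1(t)$, can be added or cancelled by the station at that end. All the results below therefore hold with arbitrary constant reflection matrices.
\end{remark}

Our objective is to find the least time in which a $d$-controller can settle.

\section{Controller Design}\label{sec3}

We first express the solutions in terms of their trace at one point. We then treat three cases: no link, a link with finite delay, and stations that share a clock.

\subsection{Preliminaries}

Let $\cM$ be the set of real, locally finite measures on $\R$ whose support is bounded below. It is a commutative ring under convolution, with unit $\delta_0$, and the measures without atoms form an ideal. It acts on \emph{signals}, that is, locally square integrable functions whose support is bounded below. From now on we omit the sign $*$.

Let $\cM_{\ge a}$ and $\cM_{>a}$ consist of the measures concentrated on $[a,\infty)$ and on $(a,\infty)$. Then $\cM_{\ge a}\cM_{>b}\subset\cM_{>a+b}$. We use the same symbols for matrices of measures. For each size of square matrices,
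\[
\cG=I+\cM_{>0}
\]
is a group. Indeed, if $K\in\cM_{>0}$ and $T>0$, then $e^{-\sigma t}K$ has total variation less than $1$ on $(0,T]$ for large $\sigma$. So the Neumann series for $(I+K)^{-1}$ converges on every bounded interval.

A square matrix $H$ is \emph{unimodular} if it is invertible over $\cM$ and both $H$ and $H^{-1}$ have compact support. A matrix $S$ is \emph{regular} if
\[
S=V_1DV_2,\qquad V_1,V_2\in\cG,\qquad D=\diag(c_k\delta_{a_k}),\quad c_k\ne0,\ a_k\in\R.
\]
Regularity is preserved by transposition, by block diagonal sums, and by multiplication by $\cG$ on either side. The matrix units are denoted by $E_{ij}$.

\begin{lemma}\label{lem-approx}
Let $S$ be regular and $0\le r<\infty$. There are a unimodular $H$ and a diagonal $\Delta\in\cG$ with $HS^{-1}\in\Delta+\cM_{>r}$. In particular $HS^{-1}\in\cG$. There is also a unimodular $H'$ with $S^{-1}H'\in\cG$.
\end{lemma}

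\begin{proof}
In the Gaussian elimination of a matrix in $\cG$, all pivots lie in $\cG$. Hence $V_1$ and $V_2$ are products of diagonal matrices in $\cG$ and of elementary matrices $I+\nu E_{ij}$, with $i\ne j$ and $\nu\in\cM$. Conjugation by an invertible diagonal matrix keeps a matrix elementary. Moving the diagonal factors to the left gives $\Delta S=DL_1\cdots L_s$, with $\Delta\in\cG$ diagonal and each $L_k$ elementary.

Define $H$ by restricting each measure $\nu$ in this product to $(-\infty,\rho]$. Then $H$ is unimodular, and $H-\Delta S\in\cM_{>\rho-C}$ with $C$ independent of $\rho$. A large $\rho$ gives the first claim. The last one follows by transposition.
\end{proof}

We now regard the PDE in \eqref{sys} as an evolution in $x$. Let $\Phi_0(x,y)$ be the diagonal matrix of the Dirac masses at the points $\int_y^x\dd z/\Lambda_j$. Define $\Phi(x,y)$ by successive approximations in
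\begin{equation}\label{dyson}
\Phi(x,y)=\Phi_0(x,y)+\int_y^x\Phi_0(x,z)\Lambda^{-1}(z)M(z)\Phi(z,y)\,\dd z.
\end{equation}
The $k$-th term has total variation at most $C^{k+1}/k!$, so the series converges. The Laplace transform of $\Phi$ is the fundamental matrix of $\partial_x\hat w=\Lambda^{-1}(M-s)\hat w$. In particular $\Phi(x,y)\Phi(y,x)=I$. Since $-1/\mu_1\le1/\Lambda_j\le1/\lambda_1$, for $y<x$ we have
\begin{equation}\label{supp}
\begin{aligned}
\supp\Phi(x,y)&\subset[\phi_-(y)-\phi_-(x),\ \phi_+(x)-\phi_+(y)],\\
\supp\Phi(y,x)&\subset[\phi_+(y)-\phi_+(x),\ \phi_-(x)-\phi_-(y)].
\end{aligned}
\end{equation}
For a signal $f$, the function $(x,t)\mapsto(\Phi(x,y)f)(t)$ is the solution of the PDE with trace $f$ at $y$. By the usual energy estimate, its $L^2$ norm in $x$ at a fixed time is bounded by a constant times the $L^2$ norm of $f$ on the domain of dependence. By uniqueness in that domain, every solution of \eqref{sys} satisfies
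\begin{equation}\label{side}
w(x,t)=\bigl(\Phi(x,y)w(y,\cdot)\bigr)(t)
\end{equation}
as soon as $t$ exceeds the right endpoint of the corresponding interval in \eqref{supp}. If $w_0=0$ and $w$ is extended by zero, \eqref{side} holds for all $t$.

\begin{lemma}\label{lem-phi}
Let $y<x$ and $s_k=\int_y^x\dd z/\lambda_k$. Write $\Psi=\Phi(y,x)$ in blocks $\Psi_{uu},\Psi_{uv},\Psi_{vu},\Psi_{vv}$.
\begin{itemize}
\item[(i)] All entries of $\Psi$ lie in $\cM_{>-s_1}$, except the diagonal entry of $u_1$.
\item[(ii)] $\Psi_{uu}=V_1\diag(c_k\delta_{-s_k})V_2$ with $V_1,V_2\in\cG$ and $c_k>0$. In particular $\Psi_{uu}$ is regular.
\item[(iii)] $\Psi_{uu}^{-1}\Psi_{uv}$ and $\Psi_{vu}\Psi_{uu}^{-1}$ lie in $\cM_{>0}$ and have no atoms.
\end{itemize}
The same holds for $\Phi(x,y)$, with $u,\lambda$ and $v,\mu$ exchanged.
\end{lemma}

\begin{proof}
Fix $1\le k\le n$. Consider the matrix of the $k\times k$ minors of $\Phi$, indexed by the subsets $\mathcal J\subset\{1,\dots,N\}$ with $k$ elements. Its Laplace transform solves the induced equation on the $k$-th exterior power. That equation has the same form as the original one: the diagonal coefficients $1/\Lambda_j$ of $-s$ are replaced by $\sigma_{\mathcal J}=\sum_{j\in\mathcal J}1/\Lambda_j$, and the other coefficient is continuous and independent of $s$.

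The minors of $\Psi$ are therefore given by a series like that of \eqref{dyson}. It is a superposition of Dirac masses at the points
\[
-\int_y^x\sigma_{\mathcal J(z)}(z)\,\dd z,
\]
where $\mathcal J(\cdot)$ is a step function whose break points are integrated against Lebesgue measure. By Assumption \ref{ass}, $\sigma_{\{1,\dots,k\}}>\sigma_{\mathcal J}$ everywhere for all other $\mathcal J$. Hence every $k\times k$ minor lies in $\cM_{>-(s_1+\dots+s_k)}$, except the leading principal minor $\pi_k$. The terms with $\mathcal J\equiv\{1,\dots,k\}$ sum to an exponential, which gives
\[
\pi_k\in\exp\Bigl(-\int_y^x\sum_{j\le k}\frac{M_{jj}}{\Lambda_j}\,\dd z\Bigr)\,\delta_{-(s_1+\dots+s_k)}\,\cG.
\]
The case $k=1$ is (i). Each $\pi_k$ is invertible, so $\Psi_{uu}$ has a Gauss factorization with diagonal factor $\diag(\pi_k/\pi_{k-1})$, where $\pi_0=\delta_0$. The off-diagonal entries of the triangular factors are quotients of other $k\times k$ minors by $\pi_k$, so they lie in $\cM_{>0}$. This proves (ii).

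By Cramer's rule, the entries of the matrices in (iii) are, up to sign, quotients of other $n\times n$ minors by $\pi_n$. So they too lie in $\cM_{>0}$. Finally, in an off-diagonal entry of $\Psi$ the step function has at least one jump. The position of the Dirac mass is strictly monotone in the location of that jump, because the $1/\Lambda_j$ are distinct everywhere. Thus $\Psi_{uv}$ and $\Psi_{vu}$ have no atoms, and (iii) follows. The last claim follows by reflection.
\end{proof}

Apply \eqref{side} between the two ends to a solution with $w_0=0$, and solve for the outputs by Lemma \ref{lem-phi}. If $Y^0$ denotes the output for $U=0$, we obtain
\begin{equation}\label{io}
\begin{gathered}
Y=Y^0+PU,\qquad P=(P_{ij})_{i,j=1,2}\in\cM_{>0},\\
P_{21}=\Phi(-1,1)_{uu}^{-1}\in c\,\delta_{\tau_+}E_{nn}+\cM_{>\tau_+},\qquad
P_{12}=\Phi(1,-1)_{vv}^{-1}\in c'\delta_{\tau_-}E_{mm}+\cM_{>\tau_-},
\end{gathered}
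\end{equation}
with $c,c'>0$.

\begin{remark}
Since $\mathsf A+\mathsf BP\mathsf C\in\cM_{>0}$, the closed loop \eqref{sys}, \eqref{lti} has a unique solution, depending continuously on $w_0$ and on the initial memory. With zero initial memory, $U=\mathsf C(I-\mathsf A)^{-1}\mathsf BY$. The Neumann series shows that the off-diagonal blocks of this matrix are supported in $[d,\infty)$. So \eqref{lti} is a $d$-controller in the sense of Definition \ref{def1}.
\end{remark}

Next we choose the point at which the two stations aim. Let $\ell=(T_++T_-)/2$, and define $x_0$ by $\phi_+(x_0)+\phi_-(x_0)=\ell$. Put
\[
a_\pm=\phi_\pm(x_0),\qquad b_\pm=T_\pm-a_\pm,\qquad
\alpha=\max\{a_+,b_-\},\qquad\beta=\max\{a_-,b_+\}.
\]
Then
\begin{equation}\label{ab}
a_++a_-=b_++b_-=\ell,\qquad\alpha+\beta=T_{\max},
\end{equation}
where the last identity holds because $a_+-b_-=b_+-a_-$. By \eqref{supp},
\begin{equation}\label{supp0}
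\begin{aligned}
\supp\Phi(x_0,-1)&\subset[-a_-,a_+],&\qquad\supp\Phi(-1,x_0)&\subset[-a_+,a_-],\\
\supp\Phi(1,x_0)&\subset[-b_-,b_+],&\supp\Phi(x_0,1)&\subset[-b_+,b_-].
\end{aligned}
\end{equation}
By Lemma \ref{lem-phi}, the matrices $S_1=\Phi(-1,x_0)_{uu}$, $S_2=\Phi(1,x_0)_{vv}$ and $S_3=\Phi(x_0,1)_{uu}$ are regular, and
\begin{equation}\label{refl}
(I,\,0)\,\Phi(-1,x_0)=S_1(I,\,-R_1),\qquad(0,\,I)\,\Phi(1,x_0)=S_2(-R_2,\,I),
\end{equation}
where $R_1,R_2\in\cM_{>0}$ have no atoms. These are the reflection responses of the two parts of the interval, seen from $x_0$. Set
\begin{equation}\label{pq0}
q_0=(I,\,-R_1),\qquad p_0=\begin{pmatrix}I\\R_2\end{pmatrix};
\qquad\text{then}\qquad
\Phi(1,x_0)p_0=\begin{pmatrix}S_3^{-1}\\0\end{pmatrix}.
\end{equation}
Here the lower block vanishes by \eqref{refl}, and the upper block is found by multiplying by $\Phi(x_0,1)$.

\begin{lemma}\label{lem-center}
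Let $w$ solve \eqref{sys}. Let $g_1,g_2$ be signals that agree for $t>0$ with $w(-1,\cdot)$ and $w(1,\cdot)$ respectively, and set
\begin{equation}\label{f12}
f_1=\Phi(x_0,-1)g_1,\qquad f_2=\Phi(x_0,1)g_2.
\end{equation}
Then $f_2-f_1$ vanishes for $t>\alpha$. If $f_2$ vanishes for $t>\alpha+s$, where $s\ge0$, then $w(\cdot,t)=0$ for $t\ge T_{\max}+s$.
\end{lemma}

\begin{proof}
By \eqref{side} and \eqref{supp0}, $f_1=f_2=w(x_0,\cdot)$ for $t>\alpha$. For every $x$, the interval in \eqref{supp} for $\Phi(x,x_0)$ has right endpoint at most $\beta$. Now use \eqref{side} with $y=x_0$, together with \eqref{ab}.
\end{proof}

\subsection{Case 1: no communication}

After a reflection we may assume $n\le m$. With $U=0$, the left end imposes $q_0f_1=0$, and the right end forces $f_2$ into the range of $p_0$. A wave needs at most the time $\ell$ to travel from $x_0$ to either end and back. We will see that each station can therefore change its own condition by terms delayed by $\ell$. The next lemma uses this freedom to make the two conditions complementary.

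\begin{lemma}\label{lem-lift}
There are $n\times n$ matrices $h_1,h_2\in\cG$, an $N\times n$ matrix $p$ and an $n\times N$ matrix $q$ such that $p$ and $q$ are supported in $[0,\ell]$ and
\begin{equation}\label{lift}
p-p_0h_1\in\cM_{\ge\ell},\qquad q-h_2q_0\in\cM_{\ge\ell},\qquad qp=I.
\end{equation}
\end{lemma}

\begin{proof}
Write $[K]$ for the restriction of $K$ to $[0,\ell)$. Let $\|K\|$ be the total variation with respect to the Euclidean operator norm; it is submultiplicative. Multiplication by $e^{-\sigma t}$ is an automorphism of the ring $\cM$ that preserves supports and $\cG$. It suffices to prove the lemma after applying it. Since $R_1,R_2\in\cM_{>0}$, a large $\sigma$ allows us to assume
\[
\|[R_1]\|\le\tfrac18,\qquad\|[R_2]\|\le\tfrac18.
\]

Since $n\le m$, there is a constant $m\times n$ matrix $J$ with $J^{\mathsf T}J=I$. Let $X$ be the Banach space of finite $n\times n$ measures on $(0,\ell)$ without atoms. For $k_1,k_2\in X$, put $h_i=I+k_i$ and
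\[
p=\begin{pmatrix}h_1+\delta_\ell I\\ [R_2h_1]+\delta_\ell J\end{pmatrix},\qquad
q=\bigl(h_2-\delta_\ell I,\ -[h_2R_1]+\delta_\ell J^{\mathsf T}\bigr).
\]
All the requirements hold, except possibly $qp=I$. In this product the two terms with $\delta_{2\ell}$ cancel, so
\begin{gather*}
qp-I=(k_1+k_2)+\delta_\ell(k_2-k_1)+Q,\\
Q=k_2k_1-[h_2R_1][R_2h_1]+\delta_\ell\bigl(J^{\mathsf T}[R_2h_1]-[h_2R_1]J\bigr).
\end{gather*}
The measure $Q$ has no atoms and is supported in $[0,2\ell]$. Hence $Q=Q'+\delta_\ell Q''$ for unique $Q',Q''\in X$, and $\|Q\|=\|Q'\|+\|Q''\|$. The equation $qp=I$ becomes
\begin{equation}\label{fix}
k_1=\tfrac12(Q''-Q'),\qquad k_2=-\tfrac12(Q'+Q'').
\end{equation}

Give $X^2$ the maximum norm and consider its closed ball of radius $\frac14$. On this ball $\|[R_2h_1]\|$ and $\|[h_2R_1]\|$ are at most $\frac5{32}$, so
\[
\|Q\|\le\tfrac1{16}+\bigl(\tfrac5{32}\bigr)^2+\tfrac5{16}<\tfrac12.
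\]
The Lipschitz constant of $(k_1,k_2)\mapsto Q$ on the ball is at most $\frac12+2\cdot\frac18\cdot\frac5{32}+\frac14<1$. The right-hand side of \eqref{fix} therefore maps the ball into itself and contracts by a factor $\frac12$. Its fixed point proves the lemma.
\end{proof}

Apply Lemma \ref{lem-approx} to the regular matrices $S_1h_2^{-1}$ and $h_1^{-1}S_3$. We obtain unimodular $H_1,H_2$ such that
\[
V_1:=H_1h_2S_1^{-1}\in\cG,\qquad V_2:=S_3^{-1}h_1H_2\in\cG.
\]
By \eqref{supp0}, $H_1=V_1S_1h_2^{-1}\in\cM_{\ge-a_+}$ and $H_2=h_1^{-1}S_3V_2\in\cM_{\ge-b_+}$. Define compactly supported matrices, with $F_1$ and $F_2$ of size $n\times n$, by
\begin{equation}\label{FG}
(F_1,\,G_1)=H_1\,q\,\Phi(x_0,-1),\qquad
\begin{pmatrix}F_2\\G_2\end{pmatrix}=\Phi(1,x_0)\,p\,H_2.
\end{equation}
For $t>0$, the two local control laws are
\begin{equation}\label{law1}
\text{station 1:}\quad F_1U_1+G_1Y_1=0;\qquad\quad
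\text{station 2:}\quad F_2Z_2=Y_2,\quad U_2=G_2Z_2.
\end{equation}

\begin{theorem}\label{th1}
Under Assumption \ref{ass}, the law \eqref{law1} (or its mirror image, if $n>m$) is a time-invariant controller of finite memory with $d=\infty$. It settles in time
\[
T_++T_-+T_{\max}=\Tinv(\infty),
\]
and the closed loop is internally finite-time stable.
\end{theorem}

\begin{proof}
We first check causality. By \eqref{refl} and \eqref{pq0},
\begin{align*}
(F_1,\,G_1)&=(V_1,\,0)+H_1(q-h_2q_0)\Phi(x_0,-1),\\
\begin{pmatrix}F_2\\G_2\end{pmatrix}&=\begin{pmatrix}V_2\\0\end{pmatrix}+\Phi(1,x_0)(p-p_0h_1)H_2.
\end{align*}
Since $-a_++\ell-a_-=-b_-+\ell-b_+=0$, both remainders lie in $\cM_{\ge0}$. By Lemma \ref{lem-phi}(i), the first $n$ columns of $\Phi(x_0,-1)$ lie in $\cM_{>-a_-}$, and the first $n$ rows of $\Phi(1,x_0)$ lie in $\cM_{>-b_-}$. Thus $F_1,F_2\in\cG$ and $G_1,G_2\in\cM_{\ge0}$. So \eqref{law1} has the form \eqref{lti}, with $Z_1=U_1$ and
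\[
\mathsf A=\diag(I-F_1,I-F_2),\qquad\mathsf B=\diag(-G_1,I),\qquad\mathsf C=\diag(I,G_2).
\]

Now consider a closed-loop solution. In Lemma \ref{lem-center} take $g_1=(U_1,Y_1)$ and $g_2=(F_2Z_2,G_2Z_2)$, with the initial memory included. By \eqref{FG},
\[
H_1qf_1=F_1U_1+G_1Y_1,\qquad f_2=pH_2Z_2.
\]
Since $qp=I$, the second identity gives
\begin{equation}\label{key}
f_2=pqf_2=pq(f_2-f_1)+pqf_1.
\end{equation}
With zero initial memory, $F_1U_1+G_1Y_1$ vanishes on all of $\R$, so $qf_1=0$. The matrix $pq$ is supported in $[0,2\ell]$, and $f_2-f_1$ vanishes for $t>\alpha$. Hence $f_2$ vanishes for $t>\alpha+2\ell$. By Lemma \ref{lem-center}, $w(\cdot,t)=0$ for $t\ge T_{\max}+2\ell$, as claimed.

With any initial memory, $H_1qf_1$ vanishes for $t>0$. Since $H_1^{-1}$ has compact support, $qf_1$ vanishes after a fixed time. By \eqref{key} so does $f_2$, and then so do $w$, $Z_1=u(-1,\cdot)$ and $Z_2=H_2^{-1}qf_2$.
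\end{proof}

\subsection{Case 2: a link with finite delay}

Let $0\le d<\infty$; here $n$ and $m$ are arbitrary. Since $q_0p_0=I-R_1R_2\in\cG$, we can define
\[
\Pi_0=p_0(q_0p_0)^{-1}q_0\in\cM_{\ge0},\qquad
\Gamma=\begin{pmatrix}S_1&0\\0&S_2\end{pmatrix}\begin{pmatrix}I&-R_1\\-R_2&I\end{pmatrix}\in\cM_{\ge-\alpha}.
\]
Let $\Pi$ be the restriction of $\Pi_0$ to $[0,T_{\max}+d]$. The matrix $\Gamma$ is regular. By Lemma \ref{lem-approx}, there is a unimodular $H$ with $H\Gamma^{-1}\in\Delta+\cM_{>d}$, where $\Delta\in\cG$ is diagonal. Define $f_1,f_2$ by \eqref{f12} with $g_1=(U_1,Y_1)$ and $g_2=(Y_2,U_2)$. The control law is
\begin{equation}\label{law2}
He=0\quad(t>0),\qquad\text{where }e=f_2-\Pi(f_2-f_1).
\end{equation}

\begin{theorem}\label{th2}
Under Assumption \ref{ass}, the law \eqref{law2} is a time-invariant $d$-controller of finite memory. It settles in time $2T_{\max}+d$, and the closed loop is internally finite-time stable. Consequently, for every $d\in[0,\infty]$, a controller with these properties settles in time $\Tinv(d)$.
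\end{theorem}

\begin{proof}
We have $He=FU+GY$ for compactly supported matrices $F$ and $G$. By \eqref{refl}, $S_1q_0f_1=U_1$ and $S_2(-R_2,I)f_2=U_2$. Also $q_0\Pi_0=q_0$ and $(-R_2,I)\Pi_0=0$. Use $e=f_1+(I-\Pi)(f_2-f_1)$ in the first block of $\Gamma e$, and the definition of $e$ in the second. This gives
\[
\Gamma e=U+\Gamma(\Pi_0-\Pi)(f_2-f_1).
\]
By \eqref{supp0}, the matrix that maps $(U,Y)$ to $f_2-f_1$ lies in $\cM_{\ge-\beta}$. Moreover $\Pi_0-\Pi\in\cM_{>\alpha+\beta+d}$. So the last term is a matrix in $\cM_{>d}$ applied to $(U,Y)$. Multiplying by $H\Gamma^{-1}$, we find $F\in\Delta+\cM_{>d}$ and $G\in\cM_{>d}$. Thus \eqref{law2} has the form \eqref{lti}, with $Z=U$, $\mathsf A=I-F$, $\mathsf B=-G$ and $\mathsf C=I$.

With zero initial memory, $He$ vanishes on $\R$, so $f_2=\Pi(f_2-f_1)$. This vanishes for $t>\alpha+T_{\max}+d$, and Lemma \ref{lem-center} gives the settling time. With any initial memory, $e$ vanishes after a fixed time, because $H^{-1}$ has compact support. The same then holds for $f_2$, $w$ and $U$.

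For the last claim, use \eqref{law2} if $d<\min\{T_+,T_-\}$, and Theorem \ref{th1} otherwise.
\end{proof}

\subsection{Case 3: stations with a common clock}

A time-varying controller can compress what it has measured into a short pulse and send that pulse on the fastest wave.

\begin{theorem}\label{th3}
Under Assumption \ref{ass}, for every $d\in[0,\infty]$ and every $T>\Topt(d)$, there is a linear $d$-controller that settles in time $T$.
\end{theorem}

\begin{proof}
Put $\varepsilon=T-\Topt(d)$. Then $T\ge T_++T_-+\varepsilon$, and
\begin{equation}\label{times}
T-T_+\ge T_++\min\{d,\tau_-\}+\varepsilon,\qquad T-T_-\ge T_-+\min\{d,\tau_+\}+\varepsilon.
\end{equation}
The input $U_1$ will vanish outside a message interval $(T_-,T_-+\varepsilon)$ and a later steering interval $(T-T_+,T)$. The input $U_2$ will vanish outside $(T_+,T_++\varepsilon)$ and $(T-T_-,T)$.

\emph{Step 1: observation.} Define $x_1$ by $\phi_+(x_1)+\phi_-(x_1)=T_-$, and let $t_1=\phi_+(x_1)<\min\{T_+,T_-\}$. No input acts before $t_1$. Let $\zeta_1$ and $\zeta_2$ be the restrictions of $\zeta=w(\cdot,t_1)$ to $(-1,x_1)$ and $(x_1,1)$. By \eqref{supp} and \eqref{side} with $y=-1$, $\zeta_1$ is a bounded linear function of $Y_1|_{(0,T_-)}$. With $y=1$, $\zeta_2$ is a bounded linear function of $Y_2|_{(0,T_+)}$.

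\emph{Step 2: exchange.} If $d\le\tau_-$, station 1 obtains $\zeta_2$ from the link at time $T_++d$, and station 2 sends no message. If $d>\tau_-$, fix an isomorphism $\Theta\colon L^2(x_1,1)^N\to L^2(T_+,T_++\varepsilon)$. On its message interval, station 2 applies $U_2=(0,\dots,0,\kappa\Theta\zeta_2)$, where $\kappa>0$. The message of station 1, needed if $d>\tau_+$, is defined symmetrically.

Suppose $d>\tau_-$, and consider the last component of $Y_1$ on $(T_++\tau_-,T_++\tau_-+\varepsilon)$. By \eqref{io}, it depends on $U_1$ only up to time $T_++\tau_-+\varepsilon\le T-T_+$, and on $U_2$ only up to time $T_++\varepsilon\le T-T_-$. So the steering inputs do not affect it, and it equals
\[
(\kappa\mathcal V\Theta+\mathcal B_2)\zeta_2+\mathcal B_1\zeta_1.
\]
Here $\mathcal B_1$ and $\mathcal B_2$ are bounded, and $\mathcal B_2$ comes from the free evolution and does not depend on $\kappa$. The operator $\mathcal V$ is convolution with the $(m,m)$ entry of $P_{12}$. That entry lies in $c'\delta_{\tau_-}\cG$, so $\mathcal V$ is an isomorphism between the $L^2$ spaces of the two intervals. For large $\kappa$, the operator $\kappa\mathcal V\Theta+\mathcal B_2$ is invertible. Station 1 knows $\zeta_1$, so it recovers $\zeta_2$.

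The same argument applies to station 2. In all cases, by \eqref{times}, station 1 knows $\zeta$ at time $T-T_+$ and station 2 knows it at time $T-T_-$. Each obtains it as a bounded linear function of the data available to it.

\emph{Step 3: steering.} Let $w^1$ be the solution whose only inputs are the messages. For $t\ge t_1$ it is determined by $\zeta$, so both stations can compute it. Define $x_2$ by $\phi_+(x_2)+\phi_-(x_2)=T_+$, let $t_2=T-\phi_-(x_2)>t_1$, and set
\[
w^2(x,\cdot)=\Phi(x,x_2)\bigl(\mathbf 1_{(t_2,\infty)}\,w^1(x_2,\cdot)\bigr).
\]
By \eqref{supp}, $w^2$ vanishes for $x\le x_2$, $t<T-T_+$, and for $x\ge x_2$, $t<T-T_-$. By \eqref{side}, $w^2=w^1$ for $t>T$. On the steering intervals the stations apply the incoming traces of $w^1-w^2$.

The messages and the decoded data are determined by $w_0$, whatever the steering inputs are. Hence $w^1-w^2$ is the unique closed-loop solution, and it vanishes for $t\ge T$. Each piece of each input is a bounded linear function of data available before that piece begins, so Definition \ref{def1} is satisfied.
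\end{proof}

\section{Optimality of the Settling Time}\label{sec4}

The obstruction is a wave that is scattered twice. A slow wave crosses most of the interval before either station sees it. Part of it returns as a fast wave, and part of that is scattered into a second slow wave, which the stations learn about too late. We first turn this into an inequality, and then show that the inequality fails for generic $M$.

Fix $\Lambda$, a number $r\in[0,\tau_-)$, and $\varepsilon\in(0,T_+)$. Put
\[
\theta=T_++r-\varepsilon,\qquad T'=\theta+T_+-\varepsilon=2T_++r-2\varepsilon.
\]
For a complex, bounded, measurable coupling $M$, define three bounded operators between complex $L^2$ spaces:
\begin{itemize}
\item $\cS_Mw_0$ is the state at time $T'$ when $U=0$;
\item $\cO_Mw_0=\bigl(Y_1^0|_{(0,\theta)},\,Y_2^0|_{(0,\theta-r)}\bigr)$;
\item $\cR_MU$ is the state at time $T'$ when $w_0=0$, for inputs with $U_1$ supported in $[\theta,T']$ and $U_2$ supported in $[\theta-r,T']$.
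\end{itemize}
Let $\cF_K=\cF_K(r,\varepsilon)$ be the set of $M$ such that
\begin{equation}\label{ineq}
|\langle\cS_Mw_0,\psi\rangle|\le K\bigl(\|\cO_Mw_0\|\,\|\psi\|+\|w_0\|\,\|\cR_M^*\psi\|\bigr)\qquad\text{for all }w_0,\psi.
\end{equation}

\begin{lemma}\label{lem-nec}
Let $M$ satisfy Assumption \ref{ass}. If a $d$-controller with $d\ge r$ settles in time $T'$, then $M\in\cF_K$ for some $K$.
\end{lemma}

\begin{proof}
Extend all signals by zero to $t<0$. Set $\tilde U=(U_1,\delta_rU_2)$, and define $\tilde Y$ and $\tilde Y^0$ in the same way. Since $d\ge r$, the finite gain gives $\|\tilde U\|_t\le C\|\tilde Y\|_t$ for $t\le T'+r$. By \eqref{io} and $r<\tau_-$,
\[
\tilde Y=\tilde Y^0+\tilde P\tilde U,\qquad
\tilde P=\begin{pmatrix}P_{11}&\delta_{-r}P_{12}\\\delta_rP_{21}&P_{22}\end{pmatrix}\in\cM_{>0}.
\]
Choose $s>0$ so that the total variation of $\tilde P$ on $(0,s]$ is at most $1/(2C)$. Then
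\[
\|\tilde U\|_t\le C\|\tilde Y^0\|_t+\tfrac12\|\tilde U\|_t+C'\|\tilde U\|_{t-s}.
\]
After finitely many iterations, $\|\tilde U\|_t\le C''\|\tilde Y^0\|_t$ for all $t\le T'+r$.

On $(0,T')$ write $U=U^{\mathrm e}+U^{\mathrm l}$, where $U^{\mathrm e}$ consists of $U_1|_{(0,\theta)}$ and $U_2|_{(0,\theta-r)}$. Taking $t=\theta$ gives $\|U^{\mathrm e}\|\le C''\|\cO_Mw_0\|$. Taking $t=T'+r$ gives $\|U^{\mathrm l}\|\le C'''\|w_0\|$. Since $w(\cdot,T')=0$, the norm of $\cS_Mw_0+\cR_MU^{\mathrm l}$ is at most a constant times $\|U^{\mathrm e}\|$. Pairing with $\psi$ proves \eqref{ineq} for real data. The operators are real, so the complex case follows by separating real and imaginary parts.
\end{proof}

Put $\vartheta_j(x)=\int_{-1}^x\dd y/\Lambda_j$ and $\Omega_\omega(x)=\diag(e^{\mathrm i\omega\vartheta_j(x)})$ for $\omega\in\R$.

\begin{lemma}\label{lem-closed}
If $M\in\cF_K$, then $\Omega_\omega M\Omega_\omega^{-1}\in\cF_K$. If a sequence $M_\nu\in\cF_K$ converges weakly-$*$ in $L^\infty$ to $M$, then $M\in\cF_K$.
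\end{lemma}

\begin{proof}
A function $w$ solves the PDE with coupling $M$ if and only if $e^{-\mathrm i\omega t}\Omega_\omega w$ solves it with coupling $\Omega_\omega M\Omega_\omega^{-1}$. This change is unitary on states, inputs and outputs, and it preserves supports. So it preserves \eqref{ineq}.

For the second claim, it suffices to show that $\cS_{M_\nu}$, $\cO_{M_\nu}$ and $\cR_{M_\nu}^*$ converge strongly to $\cS_M$, $\cO_M$ and $\cR_M^*$. Let $\mathcal X=L^2((-1,1)\times(0,T'))^N$. Let $\mathcal Kg$ solve $w_t+\Lambda w_x=g$ with zero initial and incoming data. The operator $\mathcal K$ is bounded on $\mathcal X$, and so are its traces at $x=\pm1$ and $t=T'$, as maps into $L^2$. The free solution with coupling $M_\nu$ is $\sum_{k\ge0}(\mathcal KM_\nu)^kw^0$, where $w^0$ is the free solution without coupling. The $k$-th term and its traces are bounded by $C^{k+1}\|w_0\|/k!$, uniformly in $\nu$.

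Let $g$ be continuous. Each component of $\mathcal K(M_\nu-M)g$ at a point $(x,t)$ is an integral along a characteristic. The velocities do not vanish, so it can be written as a spatial integral of $M_\nu-M$ against a fixed bounded function. Hence it tends to zero at every point of the closed rectangle, with a uniform bound. By dominated convergence, $\mathcal K(M_\nu-M)g\to0$ in $\mathcal X$, together with its three traces. By density this holds for all $g\in\mathcal X$. Passing to the limit term by term gives the strong convergence of $\cS_{M_\nu}$ and $\cO_{M_\nu}$.

Finally, let $z=(z^u,z^v)$ solve the adjoint problem
\[
-z_t-\Lambda z_x=(M^*+\Lambda')z,\qquad z(\cdot,T')=\psi,\qquad z^u(1,t)=0,\quad z^v(-1,t)=0.
\]
Integration by parts shows that $\cR_M^*\psi$ consists of restrictions of $(|\Lambda|z)^u(-1,\cdot)$ and $(|\Lambda|z)^v(1,\cdot)$. In reversed time this is a system of the same type, so the same argument applies.
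\end{proof}

Put $\gamma=\tau_--r>0$ and $\chi(x)=\phi_+(x)-\int_x^1\dd y/\mu_m$. The function $\chi$ increases strictly from $-\tau_-$ to $T_+$. Fix continuous functions $\varrho_1,\varrho_2\ge0$ with
\[
\{\varrho_1>0\}=\{\chi<-r\},\qquad\{\varrho_2>0\}=\{\chi>T_+-\gamma\},
\]
and set $W=\varrho_1E_{1N}+\varrho_2E_{N1}$.

\begin{lemma}\label{lem-zigzag}
There is $\varepsilon_0(r)>0$ with the following property. For $0<\varepsilon<\varepsilon_0(r)$, every continuous real diagonal matrix $D$ and every $\kappa>0$, the coupling $D+\kappa W$ belongs to no $\cF_K$.
\end{lemma}

\begin{proof}
Let $M=D+\kappa W$. Only $u_1$ and $v_m$ interact. By successive approximations, these components are sums of integrals over broken characteristics, with nonnegative weights. A path can turn from $u_1$ to $v_m$ only where $\varrho_2>0$, and from $v_m$ to $u_1$ only where $\varrho_1>0$. The matrix $D$ contributes positive factors. Introduce
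\[
\xi=t-\phi_+(x),\qquad\eta=t-\int_x^1\frac{\dd y}{\mu_m}=\xi+\chi(x).
\]
On $u_1$-segments $\xi$ is constant, and on $v_m$-segments $\eta$ is constant. Both are nondecreasing along every path. Let the first components of $w_0$ and $\psi$ be the indicator functions of $\{\phi_+<\varepsilon\}$ and $\{\phi_+>T_+-\varepsilon\}$ respectively, and let the other components vanish.

\emph{We have $\cO_Mw_0=0$.} Paths issued from $w_0$ satisfy $\xi>-\varepsilon$. So they reach $x=1$ only after the time $T_+-\varepsilon=\theta-r$. Their $v_m$-segments start where $\chi>T_+-\gamma$, so they satisfy $\eta>T_+-\gamma-\varepsilon=\theta-\tau_-$. These segments reach $x=-1$ only after the time $\theta$.

\emph{We have $\cR_M^*\psi=0$.} At time $T'$, the set where $\psi\ne0$ is $\{\xi<\theta\}$. A path that starts at $x=-1$ after the time $\theta$ has $\xi>\theta$. A path that starts at $x=1$ after the time $\theta-r$ has $\eta>\theta-r$. It can turn to $u_1$ only where $\chi<-r$, and there $\xi=\eta-\chi>\theta$. Hence $\langle\cR_MU,\psi\rangle=0$ for all $U$.

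\emph{We have $\langle\cS_Mw_0,\psi\rangle>0$.} For $\varepsilon<\gamma$, define $x'$ and $x''$ by
\[
\chi(x')=T_+-\tfrac12(\gamma+\varepsilon),\qquad\chi(x'')=-\tau_-+\tfrac12(\gamma+\varepsilon).
\]
Then $\varrho_2(x')>0$, $\varrho_1(x'')>0$ and $\chi(x')-\chi(x'')=\theta>0$. As $\varepsilon\to0$, both points tend to interior points of $(-1,1)$. So $\phi_+(x')>\varepsilon$ and $\phi_+(x'')<T_+-\varepsilon$ for all $\varepsilon$ below some $\varepsilon_0(r)\le\min\{\gamma,T_+\}$.

Start at $t=0$ on the line $\xi=-\varepsilon/2$. Follow $u_1$ to $x'$, then $v_m$ back to $x''$, then $u_1$ again. The last segment lies on $\xi=\theta-\varepsilon/2$. At time $T'$ it reaches the point where $\phi_+=T_+-\varepsilon/2$. This path and all nearby paths with two turns have positive weight, and no path has negative weight.

Thus the left-hand side of \eqref{ineq} is positive, while the right-hand side is zero.
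\end{proof}

\begin{theorem}\label{th4}
Let $\Lambda$ satisfy Assumption \ref{ass}. There is a dense $G_\delta$ subset of $C([-1,1];\R^{N\times N})$ such that, for every $M$ in this subset and every $d\in[0,\infty]$,
\[
\inf\{T:\ \text{some $d$-controller settles in time }T\}=\Topt(d).
\]
If $n=m=1$, or if $d\le\min\{\tau_+,\tau_-\}$, then this infimum equals $\Tinv(d)$ and is attained by a time-invariant controller of finite memory.
\end{theorem}

\begin{proof}
Let $\mathcal C=C([-1,1];\R^{N\times N})$, and fix $r\in[0,\tau_-)$, $\varepsilon<\varepsilon_0(r)$ and $K$. By Lemma \ref{lem-closed}, $\cF_K\cap\mathcal C$ is closed in $\mathcal C$. Suppose that it has an interior point $M$. Then, for some $\kappa>0$,
\[
M_\omega=M+2\kappa\cos\bigl(\omega(\vartheta_1-\vartheta_N)\bigr)W\in\cF_K\qquad\text{for all }\omega.
\]
Conjugation by $\Omega_\omega$ multiplies the $(j,k)$ entry by $e^{\mathrm i\omega(\vartheta_j-\vartheta_k)}$. For $j\ne k$, the derivative of $\vartheta_j-\vartheta_k$ never vanishes. By the Riemann--Lebesgue lemma, as $\omega\to\infty$,
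\[
\Omega_\omega M_\omega\Omega_\omega^{-1}\ \longrightarrow\ \diag(M_{11},\dots,M_{NN})+\kappa W\qquad\text{weakly-$*$ in }L^\infty.
\]
By Lemma \ref{lem-closed} the limit lies in $\cF_K$, which contradicts Lemma \ref{lem-zigzag}. So $\cF_K\cap\mathcal C$ is nowhere dense.

Remove from $\mathcal C$ these sets for all rational $r$, all rational $\varepsilon<\varepsilon_0(r)$ and all integers $K$. Remove also the corresponding sets for the reflected system. By Baire's theorem, a dense $G_\delta$ set remains. Let $M$ belong to it.

Suppose that a $d$-controller settles in a time $T<2T_++\min\{d,\tau_-\}$. Choose rational numbers $r\in[0,\tau_-)$ and $\varepsilon\in(0,\varepsilon_0(r))$ with $r\le d$ and $T\le2T_++r-2\varepsilon$. By Lemma \ref{lem-nec}, $M\in\cF_K(r,\varepsilon)$ for some integer $K$, a contradiction. By reflection, $T<2T_-+\min\{d,\tau_+\}$ is also impossible. So the infimum is at least $\Topt(d)$, and Theorem \ref{th3} gives equality.

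If $d\le\min\{\tau_+,\tau_-\}$, both \eqref{Tinv} and \eqref{Topt} equal $2T_{\max}+d$. If $n=m=1$, then $\tau_\pm=T_\pm$, and we may assume $T_+\ge T_-$. Since $\min\{d,T_+\}\le\min\{d,T_-\}+T_+-T_-$, the maximum in \eqref{Topt} is its first term, which is $\Tinv(d)$. In both cases Theorem \ref{th2} provides the controller.
\end{proof}

\begin{remark}
Some restriction on $M$ is needed in Theorem \ref{th4}: for $M=0$, the input $U=0$ settles in time $T_{\max}$. On the other hand, $\varrho_1$ and $\varrho_2$ can be chosen smooth, and $\kappa$ is arbitrary in Lemma \ref{lem-zigzag}. So for every $T<\Topt(d)$ there are arbitrarily small $C^\infty$ couplings for which no $d$-controller settles in time $T$.
\end{remark}

\section{Examples}\label{sec5}

The cancellation behind Theorem \ref{th1} is easiest to see for $n=m=1$, $\lambda_1=\mu_1=1$ and $M=0$. Then $x_0=0$ and $\ell=2$. With $\kappa=e^{2\sigma}$, Lemma \ref{lem-lift} gives $p=(1+\kappa\delta_2,\ \kappa\delta_2)^{\mathsf T}$ and $q=(1-\kappa\delta_2,\ \kappa\delta_2)$. Taking $H_1=H_2=\delta_{-1}$, the laws \eqref{law1} read
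\[
U_1(t)=\kappa U_1(t-2)-\kappa Y_1(t),\qquad U_2(t)=-\kappa U_2(t-2)+\kappa Y_2(t).
\]
The characteristic function of the closed loop is
\[
(1-\kappa e^{-2s})(1+\kappa e^{-2s})+\kappa^2e^{-4s}=1
\]
for every $\kappa$. This plant needs no feedback, but the example explains the construction: for large $\kappa$, any coupling can be absorbed by a correction that is small in the weighted norm of Lemma \ref{lem-lift}.

Next consider the system simulated in \cite{SLX},
\[
u_t+(3+x^2)u_x=3e^{3x}v,\qquad v_t-(2+x^4)v_x=(1+x)u.
\]
Here $T_+=\pi/(3\sqrt3)\approx0.605$ and $T_-\approx0.921$. The guaranteed settling times of output feedback are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Configuration & Settling time & Value\\
\hline
One station, observer-based \cite{VKC} & $2(T_++T_-)$ & $3.05$\\
Two stations, no link (Theorem \ref{th1}) & $2T_-+T_+$ & $2.45$\\
Two stations, delay $d\le T_+$ (Theorem \ref{th2}) & $2T_-+d$ & $1.84+d$\\
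\hline
\end{tabular}
\end{center}
By Theorem \ref{th4}, the last two rows are optimal for these velocities and generic couplings. We do not claim that this particular coupling belongs to the generic set.

\section{Conclusion}\label{sec6}

Two collocated time-invariant controllers that do not communicate stabilize every system satisfying Assumption \ref{ass} in time $T_++T_-+\max\{T_+,T_-\}$. For generic continuous couplings and a link of delay $d$, the infimum of the settling times over all controllers of finite gain is \eqref{Topt}. For $2\times2$ systems it is attained by time-invariant controllers, and an instantaneous link saves exactly $\min\{T_+,T_-\}$.

Two questions remain open. For larger systems with a slow link, we do not know whether time-invariant controllers can improve on $\Tinv(d)$ when it exceeds $\Topt(d)$. Also, the law \eqref{law1} relies on an exact cancellation of delays, and we have not studied its robustness. It would be useful to know the best time without communication among controllers that tolerate small errors in the velocities.

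\end{document}
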